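\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathrsfs,mathtools,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\dD}{\mathscr{D}}
\newcommand{\lL}{\mathscr{L}}
\newcommand{\DdD}{\mathfrak{D}}
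\newcommand{\FfF}{\mathfrak{F}}
\newcommand{\pPM}{\mathscr{P}_{\mathcal{L}}}
\newcommand{\pPC}{\mathscr{P}_{\mathcal{P}}}
\newcommand{\deq}{\coloneqq}

\begin{document}
\title{Risk-aware controlled martingale problems and finite-moment forward equations: a short proof of equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the equivalence, stated by Isoh\"at\"al\"a and Haskell, between a risk-aware controlled martingale problem and an optimization over solutions of the forward equation for the state and running costs. The original argument quotes a theorem of Kurtz and Stockbridge to turn such a solution into a process. We construct the process directly. Sampling the solution at Poisson times gives a sequence of inequalities in the convex order, and hence a Markov chain whose limit is the required process. The equivalence needs one correction: the forward solutions must have a locally integrable Lyapunov moment. Under the original assumptions, this condition is necessary and sufficient for a forward solution to come from a c\`adl\`ag process. It is automatic for conservative generators, including diffusions, and an explicit example shows that the statement is false without it. We also reprove the accompanying existence theorem for such solutions, adding monotonicity in the case of coercive risk functions, where the original statement fails.
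\end{abstract}

\section{Introduction}

Let a process $x$ on a Polish space $\XX$ be steered by a relaxed control $\pi$, whose values are probability measures on a Polish action space $\Ac$. Given a law invariant risk function $\rho$, we study the problems
\begin{equation}\label{eq:intro}
\inf_\pi\,\limsup_{t\to\infty}\rho(y^\pi_t)\quad(\TT=[0,\infty)),\qquad
\inf_\pi\,\rho\bigl(y^\pi_T+v(x_T)\bigr)\quad(\TT=[0,T]),
\end{equation}
where $v$ is a terminal cost and
\begin{equation}\label{eq:cost}
y^\pi_t\deq\int_0^t\E^{-\alpha s}\int_\Ac c(x_s,a,s)\,\pi_s(\D a)\,\D s
\end{equation}
is the running cost. The dynamics of $x$ are specified by a martingale problem.

The main result of Isoh\"at\"al\"a and Haskell \cite[Theorems 3.2 and 3.3]{IH} replaces Problem~\eqref{eq:intro} by an optimization over solutions of the forward equation for $(x,y^\pi)$, and shows that controls depending only on $(t,x_t,y_t^\pi)$ suffice. The difficulty is to produce a process from a solution of the forward equation, that is, to prove a \emph{superposition principle}. For this step, \cite{IH} quotes Kurtz and Stockbridge \cite{KS01}, who deduce it from an existence theorem for stationary processes.

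Our proof works with the time-dependent equation itself. Let $\mu$ solve the forward equation for a generator $A$, and let $m_k$ be the average of $\mu_t$ over the $k$th arrival time of a Poisson process of rate $n$. These averages satisfy the implicit Euler scheme $m_{k-1}(f)=m_k(f-Af/n)$ exactly. For a vector $F$ of test functions and a convex $\varphi$, the minimum principle then gives
\[
m_{k-1}\bigl(\varphi(F)\bigr)\le m_k\bigl(\varphi(F-AF/n)\bigr).
\]
By Strassen's characterization of the convex order, consecutive averages can be coupled so that the discrete martingale property holds. It remains to let $n\to\infty$.

\subsection{Related literature}

\paragraph*{Superposition principles}
For abstract generators, the established route starts from Echeverr\'ia's theorem on stationary distributions \cite{Ech}, \cite[Theorem 4.9.17]{EK}. It was extended to Polish spaces in \cite{BK}, to feedback controls in \cite{BB,KS98}, and to singular dynamics in \cite{KS01}. One first builds a stationary process from approximating chains, whose transitions come from extending a positive linear functional. A forward equation is then made stationary by adding a clock and random restarts, and the solution is recovered from one cycle of the enlarged process. For diffusion and L\'evy-type operators on $\RR^d$, there are also proofs by smoothing the coefficients \cite{Fig,Tre,RXZ}.

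The first route is the closest to ours, and we borrow from it. The convexity inequality of Lemma~\ref{lem:convex}, and its use to obtain a chain for the operator $1-A/n$, come from the proof of Echeverr\'ia's theorem in \cite{EK}. Strassen's theorem takes the place of the Hahn--Banach step there. The embedding into a cube is from \cite{BK}, and the regularization of paths follows \cite[Section 4.3]{EK}. Treating measurable coefficients by $L^1$ approximation against known marginals is standard in both routes. The averages $m_k$ are those of the Post--Widder inversion formula. Their use to remove the stationary problem from the argument appears to be new.

\paragraph*{Risk-aware control}
Adjoining the running cost to the state is done in discrete time in \cite{BR,HJ}, and the formulation used here is that of \cite{IH}. Lipschitz near-optimal feedbacks in the augmented state were recently obtained for diffusions in \cite{BBP}. As in \cite{IH}, a Markov control means a feedback control. Whether the controlled process can also be taken to be Markov is a separate question, see \cite{ABG}.

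\subsection{Contributions}

(\emph{i}) We prove the superposition principle quoted in \cite{IH} by one discretization and one limit. Apart from basic martingale and measure theory, we use Strassen's theorem in $\RR^n$ and Aldous's tightness criterion. No stationary process, restart or change of measure is needed. (\emph{ii}) We deduce, under the assumptions of \cite{IH}, the equivalence of the two formulations for forward solutions with a locally integrable Lyapunov moment. This class is exact, so we obtain \cite[Theorem 3.2]{IH} in every instance in which it is true. In \cite[Proposition 3.9]{IH} all forward solutions are claimed to belong to the class, but Gr\"onwall's inequality is applied there to a function that may be infinite. We prove the claim for conservative generators, for which Theorems 3.2 and 3.3 of \cite{IH} therefore hold as stated. In general, both theorems fail without the moment condition. (\emph{iii}) We prove attainment within the same class, without the metrics and the Arzel\`a--Ascoli argument of \cite{IH}. For coercive risk functions we add monotonicity, and show that it cannot simply be omitted.

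Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and then proves them. The two counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes. A Gr\"onwall estimate is left to the Appendix.

\section{Model}\label{sec:model}

\paragraph*{Basic definitions}
The time set $\TT$ is $[0,T]$, with $\alpha=0$, or $[0,\infty)$, with $\alpha>0$. For a Polish space $\UU$, the Borel probability measures are denoted $\Pp(\UU)$, and $\Rightarrow$ is weak convergence. We write $\mu(f)\deq\int f\,\D\mu$, and $\lL(Z)$ for the law of $Z$. Superscripts on measures denote marginals.

A \emph{flow} on $\UU$ is a Borel map $t\mapsto\mu_t$ from $\TT$ to $\Pp(\UU)$. If $g$ depends on time, $\mu_t(g)$ means $\mu_t(g(\cdot,t))$. Flows converge weakly if the integrals $\int\mu_t(g)\,\D t$ converge for all bounded continuous $g$ that vanish outside a bounded time interval. A flow on $\UU\times\Ac$ has a disintegration $\mu_t(\D u\times\D a)=\mu_t^{\Ac\mid\UU}(\D a\mid u)\mu_t^\UU(\D u)$ that is valid for every $t$ and jointly Borel in $(u,t)$ \cite[Proposition 7.26]{Kal}.

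A set of bounded functions is \emph{bp-closed} if it contains the pointwise limits of its uniformly bounded sequences. A function is \emph{inf-compact} if its sublevel sets are compact. We fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\subsection{Martingale formulation of the control problem}

\begin{defn}\label{def:generator}
A \emph{generator} on $\UU$ is a linear map $A$ from an algebra $\dD(A)\subset C_b(\UU)$ containing the constants to the Borel functions on $\UU\times\Ac\times\TT$, such that
\begin{equation}\label{eq:min}
Af(u,a,t)\ge0\quad\text{whenever }f(u)=\inf f.
\end{equation}
For a progressively measurable $\UU\times\Pp(\Ac)$-valued process $(u,\pi)$ on a filtered probability space, put
\[
M^f_t\deq f(u_t)-f(u_0)-\int_0^t\int_\Ac Af(u_s,a,s)\,\pi_s(\D a)\,\D s.
\]
The process is a \emph{solution} if $M^f$ is a martingale for each $f\in\dD(A)$. Its flow is $t\mapsto\EE[\delta_{u_t}\otimes\pi_t]$. We let $\DdD(A,K,\nu_0)$ be the solutions for which $u$ is almost surely c\`adl\`ag, $\lL(u_0)=\nu_0$, and the flow lies in a given set $K$.
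\end{defn}

Eq.~\eqref{eq:min} implies $A1=0$. The pre-generators of \cite{KS01,IH} satisfy Eq.~\eqref{eq:min}, since they are pointwise limits of expressions $\lambda_n\int(f(u')-f(u))\,p_n(\D u')$ with $\lambda_n\ge0$ and $p_n\in\Pp(\UU)$.\footnote{We correct three slips in \cite{IH}: the sign of this difference in Definition 2.3, a missing factor $f(x)$ in the definition of $H$, and the words ``finite dimensional'' for the one-dimensional distributions in Theorem 3.2.}

\subsection{Risk-aware objectives}

A law invariant risk function has the form $\rho(Z)=\tilde\rho(\lL(Z))$ with $\tilde\rho:\Pp(\RR)\to\RR\cup\{\infty\}$. Properties of $\rho$ such as continuity refer to an atomless probability space. Problem~$\pPM$ is Problem~\eqref{eq:intro} with the infimum taken over $\DdD\deq\DdD(G,K,\nu)$. The following conditions are all implied by \cite[Assumption 2.11]{IH}.

\begin{assumption}\label{assu:main}
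(i) $G$ is a generator on $\XX$, its domain separates points, and each $Gf$ is continuous.

(ii) There is a continuous $\psi\ge1$ such that each $Gf/\psi$ is bounded. There is a countable $\Gg_0\subset\dD(G)$ such that all pairs $(f,Gf/\psi)$, $f\in\dD(G)$, lie in the bp-closure of the linear span of those with $f\in\Gg_0$.

(iii) There are continuous inf-compact functions $\psi_\XX,\psi_\Ac\ge0$, and $\phi_n\in\dD(G)$ with $0\le\phi_n\uparrow\psi_\XX$, such that, with $\Psi(x,a)\deq1+\psi_\XX(x)+\psi_\Ac(a)$ and some $\beta_1>1$,
\[
|G\phi_n|\le\Lambda_1\Psi,\qquad\psi^{\beta_1}\le L_1\Psi.
\]

(iv) $\nu(\psi_\XX)\le L_\XX$. The set $K$ of flows on $\XX\times\Ac$ is weakly closed, and $\mu_t(\psi_\Ac)\le L_\Ac\E^{\Lambda_\Ac t}$ for $\mu\in K$, $t\in\TT$.

(v) The costs $c,v\ge0$ are continuous, $c^{\beta_c}\le L_c\Psi$ for some $\beta_c\ge\beta_1$, and $\rho$ is law invariant.

All the $L$'s and $\Lambda$'s are finite non-negative constants.
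\end{assumption}

In particular, $\psi$, $c$ and each $|Gf|$ are bounded by multiples of $\Psi$. The assumption does not prevent $G$ from prescribing jumps to infinity. The next condition, a variant of that in \cite[Section 4.2]{EK}, serves this purpose. We use it only where stated.

\begin{defn}\label{def:conservative}
$G$ is \emph{conservative} if there are non-negative $\zeta_j\in\dD(G)$, each at least $1$ outside some compact set, such that $\zeta_j\to0$ and $G\zeta_j\to0$ pointwise, and $\sup_j|G\zeta_j|/\Psi$ is bounded on $C\times\Ac\times\TT$ for every compact $C\subset\XX$.
\end{defn}

\begin{example}
If $\XX$ is compact, take $\zeta_j=0$. For diffusions on $\RR^d$ with domain $C^2_c+\RR$, as in \cite[Example 2.7]{IH}, take $\zeta_j=1-\chi(|x|/j)$, so that $G\zeta_j=0$ for $|x|<j$. The same choice works if jumps within $\RR^d$ are added, with kernel $N$, because then $G\zeta_j=\int\zeta_j\,\D N$ decreases to zero once $j>|x|$. On any $\XX$, if for each $j$ some $\phi_{n_j}$ is at least $j$ outside a compact set, take $\zeta_j=\phi_{n_j}/j$.
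\end{example}

\section{Dynamic analytic formulation}\label{sec:main}

\paragraph*{Forward equation and cost distribution}
We first describe the constraint set of the analytic problem.

\begin{defn}
A flow $\mu$ on $\UU\times\Ac$ solves the \emph{forward equation} for $(A,\nu_0)$ if, for all $f\in\dD(A)$ and $t\in\TT$,
\begin{equation}\label{eq:KFE}
\mu_t(f)=\nu_0(f)+\int_0^t\mu_s(Af)\,\D s,
\end{equation}
where the double integral converges absolutely.
\end{defn}

Let $\YY\deq[0,\infty)$. Let $\dD(H)$ be the linear span of the products $f(x)g(y)$ with $f\in\dD(G)$ and $g\in C^1_c(\YY)+\RR$, and set
\[
Hh(x,y,a,t)\deq G[h(\cdot,y)](x,a,t)+\E^{-\alpha t}c(x,a,t)\,\partial_yh(x,y).
\]
Both terms are non-negative at a minimum of $h$, so $H$ is a generator on $\XX\times\YY$. Let $\FfF$ be the solutions of the forward equation for $(H,\nu\otimes\delta_0)$ with $\mu^{\XX\times\Ac}\in K$, and let
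\[
\FfF^*\deq\Bigl\{\mu\in\FfF\Bigm|\int_0^t\mu_s(\psi_\XX)\,\D s<\infty\text{ for all }t\in\TT\Bigr\}.
\]
The \emph{joint flow} of $(x,\pi)\in\DdD$ is the flow of $((x,y^\pi),\pi)$.

\paragraph*{Main results}
With $\Theta(x,y)\deq y+v(x)$, Problem~$\pPC$ is
\[
\inf_{\mu\in\FfF^*}\limsup_{t\to\infty}\tilde\rho(\mu_t^\YY)\quad(\TT=[0,\infty)),\qquad
\inf_{\mu\in\FfF^*}\tilde\rho\bigl(\mu_T^{\XX\times\YY}\circ\Theta^{-1}\bigr)\quad(\TT=[0,T]).
\]
In \cite{IH} the infimum is over $\FfF$. The next three theorems are numbered as their counterparts there.

\begin{thm}\label{thm:flows}
Let Assumption~\ref{assu:main} hold.

(i) Every $\mu\in\FfF^*$ is the joint flow of some $(x,\pi)\in\DdD$ with
\begin{equation}\label{eq:feedback}
\pi_t=\mu_t^{\Ac\mid\XX\times\YY}(\cdot\mid x_t,y_t^\pi)\quad\forall t\in\TT.
\end{equation}

(ii) The joint flow of every $(x,\pi)\in\DdD$ belongs to $\FfF^*$.

(iii) If $G$ is conservative, then $\FfF^*=\FfF$.
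\end{thm}

\begin{thm}\label{thm:equivalence}
Under Assumption~\ref{assu:main}, Problems $\pPM$ and $\pPC$ have the same value. Each minimizer $\mu\in\FfF^*$ of $\pPC$ yields a minimizer of $\pPM$ with the Markov control \eqref{eq:feedback}. For conservative $G$, the same is true with $\FfF$ in place of $\FfF^*$.
\end{thm}

For attainment we use the following conditions. Except for monotonicity in (a), they are implied by \cite[Assumption 3.4]{IH}.

\begin{assumption}\label{assu:existence}
Assumption~\ref{assu:main} holds, and $\alpha\beta_c>\Lambda_1+\Lambda_\Ac$ if $\TT=[0,\infty)$. Moreover, one of the following holds:

(a) for some $p\in[1,\infty)$, $\rho$ is continuous on $L^p$, coercive (its sublevel sets are bounded subsets of $L^p$), and monotone ($Z\le Z'$ implies $\rho(Z)\le\rho(Z')$);

(b) $c$ and $v$ are bounded, and $\tilde\rho$ is weakly continuous on $\Pp(I)$ for each compact interval $I$.

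If $\TT=[0,T]$, lower semicontinuity suffices in place of continuity.
\end{assumption}

\begin{thm}\label{thm:existence}
If Assumption~\ref{assu:existence} holds and $\FfF^*\ne\emptyset$, then Problem $\pPC$ has a minimizer in $\FfF^*$.
\end{thm}

\paragraph*{Proofs of main results}
We use two classical results.

\medskip\noindent\emph{Strassen's theorem} \cite[Theorem 8]{Str}. Let $P,P'\in\Pp(\RR^n)$ have finite means, and let $P(\varphi)\le P'(\varphi)$ for all convex $\varphi$. Then there is a transition function $R$ with $PR=P'$ and $\int w\,R(z,\D w)=z$ for $P$-almost all $z$. By mollification and monotone convergence, it is enough to test smooth Lipschitz convex $\varphi$.

\medskip\noindent\emph{Aldous's criterion} \cite{Ald}, \cite[Theorems 16.10 and 16.11]{Kal}. C\`adl\`ag processes $z^n$ in a compact metric space $(E,d)$ are tight in the Skorokhod space $D([0,\infty),E)$ if $d(z^n_{\tau_n},z^n_{\tau_n+\delta_n})\to0$ in probability whenever the $\tau_n$ are uniformly bounded stopping times of $z^n$ and the constants $\delta_n>0$ tend to zero.

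\medskip
The minimum principle enters the proofs only through the following lemma.

\begin{lem}\label{lem:convex}
Let $\mu$ solve the forward equation for a generator $A$. If $F\in\dD(A)^n$, $\varphi\in C^2(\RR^n)$ is convex, and $s\le t$, then
\[
\mu_t(\varphi(F))-\mu_s(\varphi(F))\ge\int_s^t\mu_r\bigl(\nabla\varphi(F)\cdot AF\bigr)\,\D r.
\]
\end{lem}

\begin{proof}
Let $Q$ be a closed cube containing $F(\UU)$. Suppose first that $\varphi$ is a polynomial that is convex on $Q$. For fixed $u$, the function $\varphi(F)-\nabla\varphi(F(u))\cdot F$ belongs to $\dD(A)$ and is minimal at $u$. So Eq.~\eqref{eq:min} gives $A[\varphi(F)]\ge\nabla\varphi(F)\cdot AF$, and the claim follows from Eq.~\eqref{eq:KFE}. In general, approximate $\varphi+\epsilon|\cdot|^2$ in $C^2(Q)$ by polynomials, which are eventually convex on $Q$, and then let $\epsilon\to0$.
\end{proof}

\begin{thm}[Superposition]\label{thm:super}
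Let $\mu$ solve the forward equation for a generator $A$ on a Polish space $\UU$, and let $\dD_0\subset\dD(A)$ be countable and separate points. Then there is a progressively measurable process $(u,\pi)$, on a filtered space satisfying the usual conditions, such that $\lL(u_t)=\mu_t^\UU$ and $\pi_t=\mu_t^{\Ac\mid\UU}(\cdot\mid u_t)$ for all $t$, and $M^f$ is a martingale for all $f\in\dD_0$.
\end{thm}

\begin{proof}
Enlarge $\dD_0=\{f_1,f_2,\dots\}$ so that it is closed under squaring. The map $(f_1,f_2,\dots)$ is a continuous injection, so it identifies $\UU$, as a measurable space, with a Borel subset of the compact cube $E\deq\prod_i[-\|f_i\|,\|f_i\|]$ \cite[Corollary 15.2]{Kec}. The $f_i$ become the coordinates. Put
\[
\lambda_t\deq\mu_t^\UU,\qquad m(\D u\times\D t)\deq\lambda_t(\D u)\,\D t,\qquad Lf(u,t)\deq\int_\Ac Af(u,a,t)\,\mu_t^{\Ac\mid\UU}(\D a\mid u),
\]
with $Lf\deq0$ where this is undefined. It suffices to find a c\`adl\`ag process $z$ in $E$ with $\lL(z_t)=\lambda_t$ for which
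\begin{equation}\label{eq:goal}
f(z_t)-\int_0^tLf(z_s,s)\,\D s,\qquad f\in\dD_0,
\end{equation}
are martingales in the filtration of $z$. Indeed, we then augment the filtration, and let $u_t$ be $z_t$ if $z_t\in\UU$ and a fixed point of $\UU$ otherwise.

Such processes on the intervals $[j,j+1]$ can be concatenated, by drawing each piece from its conditional law given its starting point. So we may suppose $\TT=[0,T]$. We set $\mu_t\deq\mu_T$ and $A\deq0$ for $t>T$. The forward equation then holds on $[0,\infty)$, and each $Lf$ is in $L^1(m)$.

\medskip\noindent\emph{Step 1: Poisson sampling.}
Fix $n$, and let $0=\sigma_0<\sigma_1<\cdots$ be the arrival times of a Poisson process of rate $n$. Define probability measures $m_k\deq\EE[\lambda_{\sigma_k}\otimes\delta_{\sigma_k}]$ on $\UU\times[0,\infty)$. For $k\ge1$, the density of $\sigma_k$ is $n\E^{-nt}(nt)^{k-1}/(k-1)!=n\PP[\sigma_{k-1}\le t<\sigma_k]$. Hence
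\begin{equation}\label{eq:poisson}
\frac1n\,m_k(g)=\EE\int_{\sigma_{k-1}}^{\sigma_k}\lambda_t(g)\,\D t\quad\forall g\in L^1(m),\qquad\text{and}\qquad\frac1n\sum_{k\ge1}m_k=m.
\end{equation}
Let $F\deq(f_1,\dots,f_n)$ and $W\deq F-LF/n$, and let $\varphi$ be smooth, Lipschitz and convex. Apply Lemma~\ref{lem:convex} on $[\sigma_{k-1},\sigma_k]$, take expectations, and use that $\varphi$ lies above its tangent planes:
\begin{equation}\label{eq:order}
m_{k-1}(\varphi(F))\le m_k\Bigl(\varphi(F)-\frac1n\nabla\varphi(F)\cdot LF\Bigr)\le m_k(\varphi(W)).
\end{equation}

\noindent\emph{Step 2: The chain.}
By Eq.~\eqref{eq:order}, Strassen's theorem gives a mean-preserving transition function $R_k$ from $m_{k-1}\circ F^{-1}$ to $m_k\circ W^{-1}$. Define a Markov chain $(U_k,S_k)$ with initial law $m_0$ as follows. At step $k$, draw $w$ from $R_k(F(U_{k-1}),\cdot)$, and then draw $(U_k,S_k)$ from $m_k(\,\cdot\mid W=w)$. By induction, $(U_k,S_k)$ has law $m_k$, and the conditional mean of $W(U_k,S_k)$ given the past is $F(U_{k-1})$. Therefore
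\begin{equation}\label{eq:discrete}
f_i(U_k)-\frac1n\sum_{j=1}^kLf_i(U_j,S_j),\quad k\ge0,\qquad\text{is a martingale for each }i\le n.
\end{equation}
Set $z^n_t\deq U_{\lfloor nt\rfloor}$.

\medskip\noindent\emph{Step 3: Tightness.}
Let $f\in\dD_0$, and let $n$ be so large that Eq.~\eqref{eq:discrete} covers $f$ and $f^2$. Put $q\deq|L(f^2)|+2\|f\||Lf|\in L^1(m)$. For $\tau_n,\delta_n$ as in Aldous's criterion, $\kappa\deq\lfloor n\tau_n\rfloor$ and $\kappa'\deq\lfloor n(\tau_n+\delta_n)\rfloor$ are bounded stopping times of the chain. Optional stopping and Eq.~\eqref{eq:poisson} give, for any $r>0$,
\begin{align*}
\EE\bigl[(f(U_{\kappa'})-f(U_\kappa))^2\bigr]
&=\EE\bigl[f^2(U_{\kappa'})-f^2(U_\kappa)-2f(U_\kappa)(f(U_{\kappa'})-f(U_\kappa))\bigr]\\
&\le\frac1n\,\EE\sum_{\kappa<k\le\kappa'}q(U_k,S_k)\le r\Bigl(\delta_n+\frac1n\Bigr)+m\bigl((q-r)^+\bigr).
\end{align*}
Letting $n\to\infty$ and then $r\to\infty$ verifies the criterion in each coordinate, and hence in $E$. So $z^n\Rightarrow z$ along a subsequence.

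\medskip\noindent\emph{Step 4: The limit.}
Let $J$ be the set of times at which $z$ is almost surely continuous; its complement is countable. If $p$ is a polynomial in the coordinates, then $t\mapsto\lambda_t(p)$ is continuous by Eq.~\eqref{eq:KFE}. Since $\sigma_{\lfloor nt\rfloor}\to t$ in probability,
\[
\EE\,p(z_t)=\lim_n\EE\,\lambda_{\sigma_{\lfloor nt\rfloor}}(p)=\lambda_t(p)\quad\forall t\in J.
\]
By right-continuity and the Stone--Weierstrass theorem, $\lL(z_t)=\lambda_t$ for all $t$.

Take $s<t$ in $J$, and let $\Phi(z)$, $|\Phi|\le1$, be a continuous function of the values of $z$ at finitely many times in $J\cap[0,s]$. Define
\[
\ell_n(g)\deq\EE\Bigl[\Phi(z^n)\frac1n\sum_{ns<k\le nt}g(U_k,S_k)\Bigr],\qquad
\ell(g)\deq\EE\Bigl[\Phi(z)\int_s^tg(z_r,r)\,\D r\Bigr].
\]
These functionals have norm at most one on $L^1(m)$, by Eq.~\eqref{eq:poisson} and because $\lL(z_r)=\lambda_r$. Let $g\in C_c(E\times[0,\infty))$. For $k\le nt$ we have $\EE|S_k-k/n|^2=k/n^2\le t/n$. By uniform continuity, the normalized sum thus differs from $\int_s^tg(z^n_r,r)\,\D r$ by a term that tends to zero in mean, and so $\ell_n(g)\to\ell(g)$. By density, this convergence holds for all $g\in L^1(m)$. Taking $g=Lf$ with $f\in\dD_0$, we get from Eq.~\eqref{eq:discrete}
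\[
\EE\bigl[\Phi(z)(f(z_t)-f(z_s))\bigr]=\lim_n\ell_n(Lf)=\ell(Lf).
\]
This is the martingale property of \eqref{eq:goal} at times in $J$. Right-continuity and dominated convergence extend it to all times.
\end{proof}

To apply Theorem~\ref{thm:super} to the control problem, we need a moment bound, which is proved in the Appendix.

\begin{prop}\label{prop:moment}
Let Assumption~\ref{assu:main} hold. Suppose that (i) $\mu$ is the flow of an element of $\DdD$, or (ii) $G$ is conservative and $\mu\in\FfF$. Then, with $C$ independent of $\mu$,
\begin{equation}\label{eq:moment}
\mu_t(\Psi)\le B_t\deq C(1+t)\E^{(\Lambda_1+\Lambda_\Ac)t}\quad\forall t\in\TT.
\end{equation}
\end{prop}

We also use integration by parts in the following form. Let $\xi$ and $V_t=V_0+\int_0^t\gamma_s\,\D s$ be bounded and adapted, let $N_t=\xi_t-\int_0^t\beta_s\,\D s$ be a martingale with a c\`adl\`ag version, and let $\EE\int_0^t(|\beta_s|+|\gamma_s|)\,\D s<\infty$. Then
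\begin{equation}\label{eq:parts}
\EE[\xi_tV_t]=\EE[\xi_0V_0]+\EE\int_0^t(\beta_sV_s+\xi_s\gamma_s)\,\D s.
\end{equation}
Indeed, $\xi V-\xi_0V_0-\int(\beta V+\xi\gamma)\,\D s=\int V\,\D N$ is a local martingale whose supremum on $[0,t]$ is integrable.

\begin{proof}[Proof of Theorem~\ref{thm:flows}]
Part (iii) is Proposition~\ref{prop:moment}(ii). For part (ii), Proposition~\ref{prop:moment}(i) gives the moment condition. It also justifies Eq.~\eqref{eq:parts} with $\xi=f(x)$ and $V=g(y^\pi)$, which is the forward equation for $fg$.

For part (i), let $\mu\in\FfF^*$, so that $\int_0^t\mu_s(\Psi)\,\D s<\infty$. The set $\Gg_0$ separates the points of $\XX$, because an equality $f(x)=f(x')$ survives linear combinations and bounded pointwise limits. Apply Theorem~\ref{thm:super} to $H$, with $\dD_0$ consisting of $\Gg_0$ and the real and imaginary parts of $\chi(y/n)\E^{\I\omega y}$, $n\in\NN$, $\omega\in\mathbb{Q}$. We obtain a process $((x,y),\pi)$ with flow $\mu$.

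The pairs of bounded Borel functions $(f,g)$ for which $f(x_t)-\int_0^t\int(\psi g)(x_s,a,s)\,\pi_s(\D a)\,\D s$ is a martingale form a linear space, which is bp-closed by dominated convergence. By Assumption~\ref{assu:main}(ii), $(x,\pi)$ is therefore a solution for $G$.

Next we regularize $x$. The processes $\phi_n(x_t)+\Lambda_1\int_0^t\int\Psi(x_s,a)\,\pi_s(\D a)\,\D s$ are non-negative submartingales, with means at most $L_\XX+2\Lambda_1\int_0^t\mu_s(\Psi)\,\D s$. By monotone convergence the same holds with $\psi_\XX$ in place of $\phi_n$. By Doob's maximal inequality, almost surely, $x$ stays in a compact set along the rationals of each bounded interval. Each $f(x)$, $f\in\Gg_0$, has a c\`adl\`ag version, since $M^f$ does. As $\Gg_0$ separates points, $x$ almost surely has one-sided limits along the rationals at every time. The right limits, with $x_T$ kept if the horizon is finite, define a c\`adl\`ag version of $x$.

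Finally we identify $y$. Define $y^\pi$ by Eq.~\eqref{eq:cost}, and note that $\EE y_t^\pi<\infty$. Removing the cutoff $\chi(y/n)$ by dominated convergence shows that $\E^{\I\omega y_t}-\int_0^t\I\omega\E^{\I\omega y_s}\,\D y_s^\pi$ is a martingale. In Eq.~\eqref{eq:parts} with $\xi=\E^{\I\omega y}$ and $V=\E^{-\I\omega y^\pi}$, the two terms of the integrand cancel, so
\[
\EE\,\E^{\I\omega(y_t-y_t^\pi)}=1\quad\forall\omega\in\mathbb{Q}.
\]
Hence $y_t=y_t^\pi$ almost surely for each $t$. Replace $x$ by its c\`adl\`ag version and redefine $\pi$ by Eq.~\eqref{eq:feedback}. At each time this changes the process only on a null set, so by Fubini's theorem the time integrals, including $y^\pi$, are almost surely unchanged. The result is an element of $\DdD$ with joint flow $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
By law invariance, the objective of $\pPM$ at $(x,\pi)$ equals the objective of $\pPC$ at its joint flow. By Theorem~\ref{thm:flows}, the joint flows are exactly the elements of $\FfF^*$, and each is realized by the control \eqref{eq:feedback}. The last assertion is Theorem~\ref{thm:flows}(iii).
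\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
We may suppose that the value is less than $\infty$. Let $\mu^n\in\FfF^*$ be a minimizing sequence whose objective values are bounded above. By Theorem~\ref{thm:flows}(i) and Proposition~\ref{prop:moment}(i), every element of $\FfF^*$ satisfies Eq.~\eqref{eq:moment}. By Jensen's inequality, the associated running cost satisfies
\begin{equation}\label{eq:tail}
\EE[y_t^\pi-y_s^\pi]\le\int_s^t\E^{-\alpha r}(L_cB_r)^{1/\beta_c}\,\D r.
\end{equation}
Thus $\mu^n_t(\Psi+y)$ is bounded uniformly in $n$ and locally uniformly in $t$. Since $\Psi+y$ is inf-compact, the measures $\E^{-t}\mu_t^n\,\D t$ are tight. They have a common time marginal, so along a subsequence they converge to $\E^{-t}\mu_t\,\D t$ for some flow $\mu$.

For $h\in\dD(H)$, the function $Hh$ is continuous and $|Hh|^{\beta_1}$ is bounded by a multiple of $\Psi$. By uniform integrability,
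\[
\mu^n_t(h)\to(\nu\otimes\delta_0)(h)+\int_0^t\mu_s(Hh)\,\D s\quad\forall t\in\TT.
\]
The sequence $(\mu_t^n)_n$ is tight, and a point-separating subalgebra of $C_b$ determines probability measures on a Polish space \cite[Theorem 3.4.5]{EK}. So the $\XX\times\YY$-marginal of $\mu_t^n$ has a weak limit $\lambda_t$ for every $t$. By dominated convergence, $\lambda_t=\mu_t^{\XX\times\YY}$ for almost all $t$. At the remaining times, redefine $\mu_t\deq\lambda_t\otimes\delta_{a_0}$ for a fixed $a_0\in\Ac$. Then $\mu$ solves the forward equation and is still a weak limit of $\mu^n$. Since $K$ is closed and $\lambda_t(\psi_\XX)\le B_t$, we have $\mu\in\FfF^*$.

Let $Z^n$ and $Z$ be the total costs, $y_T^\pi+v(x_T)$ or $y_\infty^\pi$, associated with $\mu^n$ and $\mu$. Then $\lL(Z^n)\Rightarrow\lL(Z)$. For a finite horizon this follows from the continuity of $\Theta$. For an infinite horizon it follows from convergence at each finite time, because Eq.~\eqref{eq:tail} and the condition on $\alpha$ give $\EE[y^\pi_\infty-y^\pi_t]\to0$ uniformly over $\FfF^*$.

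In case (b), all costs lie in one compact interval. The objective is then $\tilde\rho$ of the law of the total cost, and $\mu$ is optimal.

In case (a), coercivity (with monotone convergence in $t$ for an infinite horizon) bounds $\|Z^n\|_p$, so $Z\in L^p$. Realize all costs as quantile functions of one uniform random variable. For an infinite horizon, the running costs then increase to the total costs in $L^p$. So for either horizon the objective values are $\rho(Z^n)$ and $\rho(Z)$. Also $Z^n\to Z$ almost surely, whence $Z^n\wedge Z\to Z$ in $L^p$, and
\[
\rho(Z)\le\liminf_n\rho(Z^n\wedge Z)\le\liminf_n\rho(Z^n).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

We now show that the statements of \cite{IH} do need amending. In both examples, $\TT=[0,1]$, $\Ac$ is compact, $K$ contains all flows, $c=0$, $\psi=1$ and $\psi_\Ac=0$.

\begin{example}[The moment condition]\label{exa:moment}
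Let $\XX=[0,\infty)$, let $\Ac$ be a point, and put $v=0$ and $\rho(Z)=\EE|Z|$. On $\dD(G)=C_c^1(\XX)+\RR$, define
\[
Gf(x)\deq xf'(x)+\int_0^x(f(x')-f(x))\,\D x'+f(\infty)-f(x).
\]
The last term sends the state to infinity at rate one, and the integral term brings it back at once. Let $\mathcal{E}_r$ be the exponential law of rate $r$, and $\nu\deq\mathcal{E}_2$.

All of \cite[Assumption 2.11]{IH} holds. The domain is an algebra that strongly separates points, and $Gf$ is bounded and continuous. Replacing $xf'(x)$ by $n(f(x+x/n)-f(x))$ and $f(\infty)$ by $f(n)$ exhibits $G$ as a limit of jump operators. It is dissipative by Eq.~\eqref{eq:min}, as $|f|$ attains its maximum, so it is a pre-generator. For $\Gg_0$, take the constant $1$ and, for each $N$, a countable $C^1$-dense set of functions supported in $[0,N]$. Finally, take $\psi_\XX=\E^x$ and $\phi_n=\E^x\chi(x/n)$. Then $\nu(\psi_\XX)=2$ and
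\[
|G\phi_n(x)|=\Bigl|\E^x\frac xn\chi'\Bigl(\frac xn\Bigr)+\int_0^x\phi_n(x')\,\D x'-\phi_n(x)\Bigr|\le(2\|\chi'\|+1)\E^x.
\]

The forward equation for $(G,\nu)$ is solved by the probability measures
\[
\lambda_t\deq\E^{-t}\mathcal{E}_{1+\E^{-t}}+\int_0^{1-\E^{-t}}\mathcal{E}_r\,\D r.
\]
To see this, let $f\in C_c^1(\XX)$, $g(r)\deq\mathcal{E}_r(f)$ and $P(r)\deq(1-r)g(r)$. The three parts of $Gf$ have $\mathcal{E}_r$-integrals $-rg'$, $g'$ and $-g$, so $\mathcal{E}_r(Gf)=P'(r)$. Since $P(0+)=0$,
\[
\frac{\D}{\D t}\lambda_t(f)=\frac{\D}{\D t}\Bigl[-P(1+\E^{-t})+\int_0^{1-\E^{-t}}g(r)\,\D r\Bigr]=\E^{-t}P'(1+\E^{-t})+P(1-\E^{-t})=\lambda_t(Gf).
\]
Thus $(\lambda_t\otimes\delta_0)_t\in\FfF$, although $\lambda_t(\psi_\XX)=\infty$ for $t>0$.

On the other hand, $\DdD=\emptyset$. Suppose $x$ is a c\`adl\`ag solution, and let $\tau\deq\inf\{t\mid x_t>1\}\wedge1$. The function $g_n\deq\chi(\cdot/n)$ has $Gg_n=-1$ on $[0,n]$, so
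\[
\EE\tau=\EE g_n(x_0)-\EE g_n(x_\tau)\to0\quad\text{as }n\to\infty.
\]
But $\tau>0$ on the event $\{x_0<1\}$, which has positive probability. Hence the value of $\pPM$ is $\infty$, whereas the infimum over $\FfF$ is $0$. Theorems 3.2(i) and 3.3 and Proposition 3.9 of \cite{IH} all fail for these data.
\end{example}

\begin{example}[Monotonicity]
Let $\XX=\mathbb{Z}$, $\Ac=[0,1]$ and $Gf(x,a)\deq a(f(|x|)-f(x))$, for $f$ constant outside a finite set. Let $\nu(\{-k\})=2^{-k}$ for $k\ge1$, and set
\[
v(x)\deq4^x\,1_{\{x>0\}},\qquad\rho(Z)\deq\bigl|\EE|Z|-1\bigr|+\EE[|Z|\wedge1].
\]
Take $\psi_\XX=|x|$ and $\phi_n=|x|\wedge n$, so that $G\phi_n=0$ and $G$ is conservative. The seminorm $2\|f\|$ bounds both $|Gf|$ and the Lipschitz constant of $f$. The risk function is strictly positive, and it is continuous and coercive on $L^1$. So \cite[Assumption 3.4]{IH} holds. Use the action $-\ln(1-2^{-k})$ in state $-k$ and the action $0$ elsewhere. The total cost is $4^k$ with probability $4^{-k}$ and $0$ otherwise, so its risk is $4^{-k}$. The infimum is therefore $0$, and it is not attained, contrary to \cite[Theorem 3.5]{IH}.
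\end{example}

\section{Conclusions}\label{sec:concl}

The passage from a forward equation to a controlled process rests on the inequality \eqref{eq:order}, which produces the approximating chain, and the identity \eqref{eq:poisson}, which controls its limit. Under Assumption~\ref{assu:main}, the joint flows of c\`adl\`ag controlled processes are exactly the forward solutions with locally integrable $\psi_\XX$-moment. For conservative generators the moment condition can be dropped, and the dynamic analytic formulation is valid in its original form.

\appendix
\section{Proofs and auxiliary results}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Let $b_t\deq L_\XX+\Lambda_1t(1+L_\Ac\E^{\Lambda_\Ac t})$. By Assumption~\ref{assu:main}(iv), it suffices to show that $\mu_t(\psi_\XX)\le b_t\E^{\Lambda_1t}$.

(i) Augment the filtration, and let $\tau\deq\inf\{t\mid\psi_\XX(x_t)>R\}$. Optional stopping for $M^{\phi_n}$ and monotone convergence in $n$ give
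\[
\EE\psi_\XX(x_{t\wedge\tau})\le b_t+\Lambda_1\EE\int_0^{t\wedge\tau}\psi_\XX(x_s)\,\D s.
\]
The last expectation is at most $Rt$, so the left side is locally bounded in $t$. That expectation is also at most $\int_0^t\EE\psi_\XX(x_{s\wedge\tau})\,\D s$, so Gr\"onwall's inequality bounds the left side by $b_t\E^{\Lambda_1t}$. The path $\psi_\XX(x)$ is c\`adl\`ag, so $t\wedge\tau=t$ for large $R$, and Fatou's lemma gives the claim.

(ii) Let $\theta(r)\deq\int_0^r\chi(s/R)\,\D s$. This function is concave, $0\le\theta'\le1$, $\theta'=0$ on $[2R,\infty)$, and $r\theta'(r)\le\theta(r)\le r$ for $r\ge0$. The flow $\mu^{\XX\times\Ac}$ solves the forward equation for $(G,\nu)$. Lemma~\ref{lem:convex}, applied to $-\theta$ and $w\deq\phi_n+2R\zeta_j$, gives
\[
\mu_t(\theta(w))\le\nu(\theta(w))+\int_0^t\mu_s\bigl(\theta'(w)\,[\Lambda_1\Psi+2R|G\zeta_j|]\bigr)\,\D s.
\]
Let $n\to\infty$ and then $j\to\infty$. In the first limit, $\theta'(w)$ vanishes outside the relatively compact set $\{\zeta_j<1\}$. In the second, it vanishes outside $\{\psi_\XX\le2R\}$. So in each limit the integrand is dominated by a multiple of $1+\psi_\Ac$, and we obtain
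\[
\mu_t(\theta(\psi_\XX))\le L_\XX+\Lambda_1\int_0^t\mu_s\bigl(\theta'(\psi_\XX)\Psi\bigr)\,\D s\le b_t+\Lambda_1\int_0^t\mu_s(\theta(\psi_\XX))\,\D s.
\]
Since $\theta(\psi_\XX)$ is bounded, Gr\"onwall's inequality applies. Letting $R\to\infty$ completes the proof.
\end{proof}

\end{document}
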